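\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\epsilon}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Heat Kernel Convergence\\ for the Diffusion Maps Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Harlim, Huang and Song that the truncated, temporally scaled diffusion maps (DM) kernel converges uniformly to the heat kernel of a closed manifold. We rewrite the random walk on the data as a Markov chain on the manifold whose transition density is pointwise close to one step of the heat flow. A telescoping sum compares the iterates, and a dimension count controls the truncation. The inputs are Chernoff's bound and classical heat kernel estimates. No convergence of eigenvectors is used. The argument also removes the spectral gap hypothesis, admits smaller bandwidths, and improves the error bound.
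\end{abstract}

\section{Introduction}

A kernel method learns only what its kernel can represent, so for data on a manifold one would like a kernel that reflects the geometry. The heat kernel is a natural candidate, but it is unavailable when the manifold is known only through samples. The Diffusion Maps (DM) kernel of \cite{song}, built from the normalizations of \cite{coifman}, is a computable substitute. Harlim, Huang and Song \cite[Theorem~3.1]{hhs} justified this substitution. They showed that, for uniform samples, the kernel formed from the leading $K$ temporally scaled eigenfunctions of the DM kernel approximates the heat kernel uniformly on the whole manifold.

One approach to such results is spectral. Dunson, Wu and Wu \cite{dww} proved that graph Laplacian eigenvectors converge in $L^\infty$, and deduced convergence of the heat kernel at the sample points; see \cite{dww2} for a Nystr\"om extension. The proof in \cite{hhs} starts from that spectral convergence theorem. It adds uniform bounds for kernel density estimators and an interpolation estimate for each eigenfunction, and then sums over the modes. Since modes are matched one at a time, the bandwidth has to be small compared with a power of the smallest of the first $K$ spectral gaps.

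A second approach iterates the Markov matrix. The closest work to ours is that of Cheng and Wu \cite{chengwu}, who compare one step of the walk with one step of the heat semigroup and telescope. For a fixed bounded test function $f$, they obtain a better rate in the sample size than ours. Their bound is proportional to $\|f\|_\infty$, whereas a column of the kernel has height of order $\e^{-d/2}$ at bandwidth $\e$ in dimension $d$, and they leave the full analysis of kernel estimators aside. Graph heat kernels on Euclidean domains are studied in \cite{bungert}.

In this paper, we prove the theorem of \cite{hhs}, in a stronger form, by the second approach (see Theorem~\ref{thm}). The point is to bound every error in the telescoping sum \emph{pointwise by a heat kernel}. The semigroup identity propagates such bounds, so no factor $\e^{-d/2}$ is lost. Points outside the sample are covered by changing a transport map on a null set. The truncation needs only an upper bound on a single eigenvalue. No result of \cite{hhs} or \cite{chengwu}, and no spectral convergence theorem, enters the proof.

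Several ingredients are borrowed, although we prove the versions that we need. The comparison of the Gaussian kernel with the heat kernel appears in \cite{wahl,chengwu}. Our telescoping sum, including the subtraction of a constant from the test function, follows \cite{chengwu}. It is a simple case of the parametrix method for local limit theorems \cite{konakov}, and heat kernels serve as majorants for iterated approximate heat kernels in \cite[Theorem~1.3]{ludewig}. Transporting a slightly reweighted measure onto the sample is the device of \cite[Proposition~2.11]{calder}, and graph walks are also lifted to the manifold in \cite{gupta}.

The paper proceeds as follows. Section~\ref{sec2} fixes the setting and states two lemmas. Section~\ref{sec3} states and proves the convergence theorem. Section~\ref{sec4}, which is independent of Section~\ref{sec3}, briefly treats the regression result of \cite{hhs}. Section~\ref{sec5} is a summary. Appendix~\ref{appA} proves the two lemmas, and Appendix~\ref{appB} disposes of bandwidths that are not small.

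\section{Mathematical setting}\label{sec2}

Throughout, $\M\subset\mathbb R^n$ is a closed, connected, smooth submanifold of dimension $d\ge1$, with geodesic distance $\rho$ and uniform probability measure $\mu$. The data $X=\{x_1,\dots,x_N\}$, $N\ge2$, are i.i.d.\ with law $\mu$, and $\mu_N$ is their empirical measure. Unless stated otherwise, the constants $C$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on $\M\subset\mathbb R^n$. The norm $\|\cdot\|_\infty$ is the supremum over \emph{all} points.

Randomness enters the proof of Theorem~\ref{thm} only through the following lemma.

\begin{lem}\label{lem:sample}
There is $C_0=C_0(\M)$ with the following property. If $C_0(\log N/N)^{\frac1{3d+4}}\le\e^{1/2}\le\frac12$, then with probability at least $1-N^{-3}$ there are Borel maps $\pi:\M\to\M$ and $w:\M\to\mathbb R$ such that
\begin{equation}\label{transport}
\rho(z,\pi z)\le\e^{3/2},\qquad |w(z)-1|\le\e,\qquad \int f\,d\mu_N=\int (f\circ\pi)\,w\,d\mu
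\end{equation}
for every $z\in\M$ and every bounded Borel function $f$.
\end{lem}

The proof is in Appendix~\ref{appA1}.

\begin{defn}
Let $g_\e(x,y)=\mathrm{Vol}(\M)(4\pi\e)^{-d/2}e^{-|x-y|^2/4\e}$. The DM kernel $k=k_{\e,N}$ on $\M\times\M$ is given by
\[
q(x)=\int g_\e(x,z)\,d\mu_N(z),\qquad
\hat q(x)=\int\frac{g_\e(x,z)}{q(x)q(z)}\,d\mu_N(z),\qquad
k(x,y)=\frac{g_\e(x,y)}{q(x)q(y)\sqrt{\hat q(x)\hat q(y)}}.
\]
\end{defn}

\begin{remark}
The constant prefactor of $g_\e$ cancels in $k$, so this is the kernel of \cite{hhs}. It is conjugate to the Markov kernel
\begin{equation}\label{markov}
P(x,y)=\frac{g_\e(x,y)}{q(x)q(y)\hat q(x)}=\sqrt{\frac{\hat q(y)}{\hat q(x)}}\,k(x,y),
\end{equation}
which satisfies $\int P(x,z)\,d\mu_N(z)=1$ for every $x\in\M$.
\end{remark}

\subsection{Eigenfunctions of the DM kernel}

The samples are almost surely distinct, so the integral operator of $k$ on $L^2(\mu_N)$ is positive definite. By \eqref{markov}, its eigenvalues satisfy $1=\lambda_0\ge\dots\ge\lambda_{N-1}>0$. Let $\psi_0,\dots,\psi_{N-1}$ be corresponding orthonormal eigenvectors, extended to $\M$ by the Nystr\"om formula
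\[
\psi_j(x)=\lambda_j^{-1}\int k(x,z)\psi_j(z)\,d\mu_N(z).
\]
This formula says that $k(x,\cdot)=\sum_j\lambda_j\psi_j(x)\psi_j$ on $X$, for each $x\in\M$. Hence the $m$-fold composition of $P$ with respect to $\mu_N$ is
\begin{equation}\label{iterate}
P^{(m)}(x,y)=\sqrt{\frac{\hat q(y)}{\hat q(x)}}\sum_{j=0}^{N-1}\lambda_j^m\psi_j(x)\psi_j(y),\qquad m\ge2,\quad x,y\in\M.
\end{equation}
We will compare sums of this form through the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{cs}
0\le a_j\le b_j\ \text{ for all } j\quad\Longrightarrow\quad
\Big\|\sum_j a_jf_j\otimes f_j\Big\|_\infty\le\Big\|\sum_j b_jf_j\otimes f_j\Big\|_\infty .
\end{equation}

\subsection{Heat kernel estimates}

Let $0=\nu_0>\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the Laplace--Beltrami operator $\Delta$, with eigenfunctions $\varphi_j$ orthonormal in $L^2(\mu)$. The heat kernel
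\[
H_t(x,y)=H(x,y;t)=\sum_{j\ge0}e^{\nu_jt}\varphi_j(x)\varphi_j(y)
\]
is positive and symmetric, has $\mu$-integral one in each variable, and satisfies $\int H_s(x,z)H_t(z,y)\,d\mu(z)=H_{s+t}(x,y)$. We use three classical estimates, valid for $0<t\le1$ with $\rho=\rho(x,y)$:
\begin{gather}
C^{-1}t^{-d/2}e^{-C\rho^2/t}\le H_t(x,y)\le Ct^{-d/2}e^{-\rho^2/(Ct)},\label{H1}\\
|\nabla_xH_t(x,y)|\le C\big(t^{-1/2}+\rho/t\big)H_t(x,y),\label{H2}\\
H_t(x,y)=\mathrm{Vol}(\M)(4\pi t)^{-d/2}e^{-\rho^2/4t}\big(1+O(\rho^2+t)\big)\qquad\text{if }\rho\le\tfrac12\mathrm{inj}(\M).\label{H3}
\end{gather}
These are the Gaussian bounds (\cite{liyau}; for the lower bound see also \cite[Theorem~5.3.4]{hsubook}), the gradient bound \cite{hsu}, and the leading term of the Minakshisundaram--Pleijel expansion \cite[Theorem~1.1]{ludewig}. The upper bound of \cite{liyau}, with volume comparison, also gives
\begin{equation}\label{diag}
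\|H_t\|_\infty\le D\,\Theta(t)\quad\text{for all }t>0,\qquad \Theta(t):=\max\{1,t^{-d/2}\},
\end{equation}
where $D\ge1$ depends only on $d$, the diameter, and a lower bound for the Ricci curvature.

The next lemma restates \eqref{H1}--\eqref{H3} with heat kernels as majorants. It does not involve the data, and its proof is in Appendix~\ref{appA2}.

\begin{lem}\label{lem:heat}
There are $B\ge2$ and $a>0$, depending only on $\M$, such that:
\begin{enumerate}
\item[(a)] If $0<\e\le1$, $\omega\in\mathbb R$, and $\rho(x,x'),\rho(y,y')\le\e^{3/2}$, then
\[
\Big(1+\frac{\rho(x,y)}{\sqrt\e}\Big)\,\big|\omega\, g_\e(x',y')-H_\e(x,y)\big|\lesssim\big(\e+|\omega-1|\big)H_{B\e}(x,y).
\]
\item[(b)] For all $t>0$ and $x,y,z\in\M$,
\[
|H_t(x,y)-H_t(z,y)|\lesssim e^{-at}\,\frac{\rho(x,z)}{\sqrt t}\,\big(H_{Bt}(x,y)+H_{Bt}(z,y)\big).
\]
\end{enumerate}
\end{lem}

\begin{assu}\label{assu}
With $C_0$ as in Lemma~\ref{lem:sample} and a sufficiently small $\e_0=\e_0(\M)\le\frac14$, the bandwidth satisfies
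\[
C_0\Big(\frac{\log N}{N}\Big)^{\frac1{3d+4}}\le\e^{1/2}\le\e_0^{1/2}.
\]
\end{assu}

\section{Limit of the truncated DM kernel for uniform samples}\label{sec3}

For $1\le K\le N$ and $t>0$, the estimator of \cite{hhs} is
\[
H^K_{\e,N}(x,y;t)=\sum_{j=0}^{K-1}\lambda_j^{t/\e}\psi_j(x)\psi_j(y).
\]
Part (b) of the following theorem is Theorem~3.1 of \cite{hhs}. We derive it from part (a).

\begin{theo}\label{thm}
Under Assumption~\ref{assu}, with probability at least $1-N^{-3}$, the following hold simultaneously for all indicated $K$ and $t$.
\begin{enumerate}
\item[(a)] If $1\le K\le N$ and $t\ge16\sqrt\e$, then, with $D_1=2\cdot16^dD^2$,
\begin{equation}\label{mainA}
\|H^K_{\e,N}(\cdot,\cdot;t)-H_t\|_\infty\le\max\{1,t^{-d}\}\Big(C\sqrt\e+D_1e^{7\nu_Kt/8}\Big).
\end{equation}
\item[(b)] Let $c>0$ satisfy $-\nu_j\ge cj^{2/d}$ for all $j\ge1$. If
\begin{equation}\label{regime}
2\le K\le N,\qquad \e^{1/2}\le K^{-4}(-\nu_K)^{-\frac{d-1}2},\qquad t\ge\frac{8\log K}{cK^{2/d}},
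\end{equation}
then, with $C_1=C_2=1$ and $C_3=D_1\max\{1,c^d\}$,
\begin{equation}\label{mainB}
\|H^K_{\e,N}(\cdot,\cdot;t)-H_t\|_\infty\le\frac{C_1}K(t+1)e^{t\nu_1}+C_2\e^{1/4}+\frac{C_3}Ke^{-cK^{2/d}t/2}.
\end{equation}
\end{enumerate}
\end{theo}

\begin{remark}
We compare the hypotheses with those of \cite{hhs}. The lower bound on $\e^{1/2}$ there has exponent $\min\{\frac1{4d+13},\frac2{d^2+3d}\}<\frac1{3d+4}$, so it is more restrictive than ours. The probability there is $1-22/N-5/N^2$. That paper also assumes a gap condition $\e^{1/2}\le G(K,\Gamma_K)$, which involves unspecified geometric constants. Enlarging one of those constants forces $\e\le\e_0$, and this is all that we keep of the condition. Even this can be dropped if $C_2$ may depend on $\M$ (see Appendix~\ref{appB}).

The constant $c$ in \cite{hhs} comes from the tail estimate in \cite{dww}. We allow any $c$ for which the eigenvalue lower bound in (b) holds. It can be chosen in terms of $d$, the Ricci curvature and the diameter (see \cite[Lemma~2]{dww}), and then $C_3$ depends only on these quantities.
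\end{remark}

\begin{remark}
We have made three conventions of \cite{hhs} explicit. The manifold is connected. The heat kernel is a density with respect to $\mu$, that is, $\mathrm{Vol}(\M)$ times the Riemannian one, as in \cite[Section~5.1]{hhs}. Finally, $K\ge2$, because $K=1$ would allow $t\to0$, where $H_t$ is unbounded.
\end{remark}

Sections~\ref{sec31} and~\ref{sec32} each contain one deterministic proposition, and Section~\ref{sec33} combines them.

\subsection{DM kernel approximates one heat step}\label{sec31}

We first move the random walk from the data to the manifold.

\begin{prop}\label{prop:one}
Let $\e\le\e_0$, and let $(\pi,w)$ be any pair satisfying \eqref{transport}. Then $\hat q=1+O(\e)$ on $\M$, and the kernel $p(x,y)=P(\pi x,\pi y)\,w(y)$ satisfies, for all $x,y\in\M$,
\begin{equation}\label{close}
p\ge0,\qquad\int p(x,z)\,d\mu(z)=1,\qquad
\Big(1+\frac{\rho(x,y)}{\sqrt\e}\Big)|p(x,y)-H_\e(x,y)|\le C\e\,H_{B\e}(x,y).
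\end{equation}
\end{prop}

\begin{proof}
By \eqref{transport} and Lemma~\ref{lem:heat}(a),
\[
q(x)=\int w(z)\,g_\e(x,\pi z)\,d\mu(z)=\int\big(H_\e+O(\e)H_{B\e}\big)(x,z)\,d\mu(z)=1+O(\e).
\]
Since $\hat q(x)$ is a weighted average of $1/q$, it is also $1+O(\e)$. Thus $p(x,y)=(1+O(\e))\,g_\e(\pi x,\pi y)$, and Lemma~\ref{lem:heat}(a) gives the last claim in \eqref{close}. Finally, $\int p(x,z)\,d\mu(z)=\int P(\pi x,z)\,d\mu_N(z)=1$.
\end{proof}

\subsection{Convergence of the iterated kernel}\label{sec32}

Next, we show that \eqref{close} controls all iterates of $p$, uniformly in time.

\begin{prop}\label{prop:many}
Let $0<\e\le1$, and let $p$ be a Borel kernel satisfying \eqref{close}. Its $m$-fold composition $p^{(m)}$ with respect to $\mu$ satisfies
\[
\|p^{(m)}-H_{m\e}\|_\infty\lesssim\sqrt\e\,\Theta(m\e)\qquad\text{for all }m\ge1.
\]
\end{prop}

\begin{proof}
Fix $y$. Write $u_t=H_t(\cdot,y)$ and $\mathcal Pf=\int p(\cdot,z)f(z)\,d\mu(z)$. We claim that
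\begin{equation}\label{stable}
\|\mathcal P^\ell u_t\|_\infty\lesssim\Theta(t+\ell\e)\qquad\text{for all }t>0,\ \ell\ge0.
\end{equation}
Indeed, \eqref{close} gives $\mathcal Pu_t\le u_{t+\e}+C\e\,u_{t+B\e}$. By iteration, $\mathcal P^\ell u_t$ is bounded by a positive combination of functions $u_s$ with $s\ge t+\ell\e$, of total weight $(1+C\e)^\ell$. With \eqref{diag}, this proves \eqref{stable} for $\ell\le\lceil1/\e\rceil$. From that value of $\ell$ on, the right side of \eqref{stable} equals $1$, and the left side cannot increase because $\mathcal P$ is Markov.

Now set $r_0=p(\cdot,y)-u_\e$ and $r_j=\mathcal Pu_{j\e}-u_{(j+1)\e}$ for $j\ge1$, so that
\begin{equation}\label{telescope}
p^{(m)}(\cdot,y)-u_{m\e}=\sum_{j=0}^{m-1}\mathcal P^{m-1-j}r_j .
\end{equation}
By \eqref{close}, $|r_0|\lesssim\e\,u_{B\e}$. For $j\ge1$, since $p(x,\cdot)$ and $H_\e(x,\cdot)$ both have integral one,
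\[
r_j(x)=\int(p-H_\e)(x,z)\,\big(u_{j\e}(z)-u_{j\e}(x)\big)\,d\mu(z).
\]
Lemma~\ref{lem:heat}(b) and the bound $\rho\,|p-H_\e|\lesssim\e^{3/2}H_{B\e}$ from \eqref{close} yield
\[
|r_j(x)|\lesssim\frac{\e^{3/2}e^{-aj\e}}{\sqrt{j\e}}\int H_{B\e}(x,z)\big(u_{Bj\e}(x)+u_{Bj\e}(z)\big)\,d\mu(z)
=\frac{\e\,e^{-aj\e}}{\sqrt j}\big(u_{Bj\e}+u_{B(j+1)\e}\big)(x).
\]
Since $B\ge2$, for every $j\ge0$ the heat kernels that bound $r_j$ have time at least $(j+1)\e$. Inserting these bounds in \eqref{telescope} and applying \eqref{stable}, we obtain
\[
\|p^{(m)}(\cdot,y)-u_{m\e}\|_\infty\lesssim\Theta(m\e)\Big(\e+\e\sum_{j\ge1}\frac{e^{-aj\e}}{\sqrt j}\Big)\lesssim\sqrt\e\,\Theta(m\e).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{sec33}

We work on the event of Lemma~\ref{lem:sample}, and write $\widehat H_t=H^N_{\e,N}(\cdot,\cdot;t)$ for the untruncated kernel.

\paragraph{The untruncated kernel.}
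Fix $x,y\in\M$. Points are $\mu$-null, so \eqref{transport} remains true if we redefine $\pi x=x$, $\pi y=y$ and $w(y)=1$. Let $p$ be the kernel of Proposition~\ref{prop:one} for this pair. Applying \eqref{transport} in each intermediate variable gives
\[
p^{(m)}(x,y)=P^{(m)}(\pi x,\pi y)\,w(y)=P^{(m)}(x,y).
\]
By \eqref{iterate}, the right side is $(1+O(\e))\widehat H_{m\e}(x,y)$ when $m\ge2$. No constant depends on $x$ or $y$, so Proposition~\ref{prop:many} and \eqref{diag} give
\begin{equation}\label{grid}
\|\widehat H_{m\e}-H_{m\e}\|_\infty\lesssim\sqrt\e\,\Theta(m\e),\qquad m\ge2.
\end{equation}
For a real time $t\ge\sqrt\e$, put $s=\e\lfloor t/\e\rfloor\ge\max\{2\e,t/2\}$. For $\nu\le0$ we have $e^{\nu s}(1-e^{\nu\e})\le\e|\nu|e^{\nu s}\le\frac\e se^{\nu s/2}$. Hence, by \eqref{cs} and \eqref{grid},
\begin{align*}
\|H_s-H_t\|_\infty&\le\|H_s-H_{s+\e}\|_\infty\le\tfrac\e s\|H_{s/2}\|_\infty\lesssim\sqrt\e\,\Theta(t),\\
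\|\widehat H_s-\widehat H_t\|_\infty&\le\|\widehat H_s-\widehat H_{s+\e}\|_\infty\le\|H_s-H_{s+\e}\|_\infty+C\sqrt\e\,\Theta(t).
\end{align*}
Together with \eqref{grid} at time $s$, this proves
\begin{equation}\label{full}
\|\widehat H_t-H_t\|_\infty\le\eta\,\Theta(t)\quad\text{for all }t\ge\sqrt\e,\qquad\text{where }\eta=C\sqrt\e.
\end{equation}
We take $\e_0$ so small that $\eta\le1$.

\paragraph{Proof of (a).}
By \eqref{full}, we may assume that $K<N$. Put $\tau=t/16\ge\sqrt\e$, and let $F=\sum_{j<K}e^{15\nu_j\tau}\varphi_j\otimes\varphi_j$. By \eqref{cs}, $\|H_{15\tau}-F\|_\infty\le e^{14\nu_K\tau}\|H_\tau\|_\infty$.

The span of $\psi_0,\dots,\psi_K$ in $L^2(\mu_N)$ has dimension $K+1$. It therefore contains a unit vector $f$ orthogonal to the restrictions of $\varphi_0,\dots,\varphi_{K-1}$ to $X$. Since $\|f\|_{L^1(\mu_N)}\le1$,
\[
\lambda_K^{15\tau/\e}\le\iint\big(\widehat H_{15\tau}-F\big)(x,y)f(x)f(y)\,d\mu_N(x)\,d\mu_N(y)\le\big(\eta+De^{14\nu_K\tau}\big)\Theta(\tau).
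\]
By \eqref{full}, $\|\widehat H_\tau\|_\infty\le2D\Theta(\tau)$. One more application of \eqref{cs} gives
\[
\|\widehat H_t-H^K_{\e,N}(\cdot,\cdot;t)\|_\infty\le\lambda_K^{15\tau/\e}\|\widehat H_\tau\|_\infty\le2D\big(\eta+De^{7\nu_Kt/8}\big)\Theta(\tau)^2 .
\]
Adding \eqref{full} and using $\Theta(\tau)^2\le16^d\max\{1,t^{-d}\}$, we obtain \eqref{mainA}.

\paragraph{Proof of (b).}
Since $c\le-\nu_1\le-\nu_K$, the conditions \eqref{regime} imply
\[
K\lesssim\e^{-1/8},\qquad t\ge c^{-1}K^{-2/d}\gtrsim\e^{1/4},\qquad\max\{1,t^{-d}\}\le\max\{1,c^d\}K^2 .
\]
In particular $t\ge16\sqrt\e$ if $\e_0$ is small, so (a) applies. With $A=cK^{2/d}t\ge8\log K$,
\[
K^2e^{7\nu_Kt/8}\le K^2e^{-3A/8}e^{-A/2}\le K^{-1}e^{-A/2}.
\]
Thus the second term of \eqref{mainA} is at most the last term of \eqref{mainB}.

It remains to bound the first term of \eqref{mainA}, again for small $\e_0$. If $t\ge1$, it equals $C\sqrt\e\le\e^{1/4}$. If $t\le1$, it is $O(K^2\sqrt\e)=O(\e^{1/8}/K)$, and hence at most $e^{\nu_1}/K\le(t+1)e^{t\nu_1}/K$. This proves \eqref{mainB}. \qed

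\section{Kernel ridge regression}\label{sec4}

The other result of \cite{hhs}, Theorem~4.1 there, states that the oracle inequality of \cite[Corollary~3]{shs} applies to the DM kernel with any exponent $\beta\in(0,1)$. Its proof consists of verifying the two conditions below, by way of Gaussian and Mat\'ern spaces. Both conditions follow from smoothness alone. As in that proof, the kernel is regarded as fixed, and we do not address any dependence between $X$ and the regression sample.

\begin{prop}
Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\M$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the integral operator of $k$ on $L^2(\mu)$. For every $\beta\in(0,1)$ there is $C=C(\M,k,\beta)$ such that
\[
\sigma_j\le Cj^{-1/\beta}\quad(j\ge1),\qquad\|f\|_\infty\le C\|f\|_{\mathcal H}^\beta\|f\|_{L^2(\mu)}^{1-\beta}\quad(f\in\mathcal H).
\]
\end{prop}

\begin{proof}
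The kernel $k$ is smooth, so $\mathcal H$ embeds continuously in $C^m(\M)$ for every $m$ (apply \cite[Corollary~4.36]{svm} in finitely many charts). Fix an integer $m\ge d/(2\beta)$. The second claim follows from the Gagliardo--Nirenberg inequality $\|f\|_\infty\le C\|f\|_{W^{m,2}}^{d/2m}\|f\|_{L^2}^{1-d/2m}$ and the bound $\|f\|_{L^2}\le C\|f\|_{\mathcal H}$.

The $\sigma_j$ are the squared singular values of the inclusion $\mathcal H\to L^2(\mu)$. If $f\in\mathcal H$ is orthogonal in $L^2(\mu)$ to $\varphi_0,\dots,\varphi_{j-1}$, then Weyl's law gives
\[
\|f\|_{L^2}\le|\nu_j|^{-m}\|\Delta^mf\|_{L^2}\le Cj^{-2m/d}\|f\|_{\mathcal H}.
\]
By the min-max principle, $\sigma_{j+1}\le Cj^{-4m/d}$, which implies the first claim.
\end{proof}

\section{Summary}\label{sec5}

We derived the uniform convergence of the truncated DM kernel from a one-step comparison with the heat kernel and a telescoping sum. Eigenvectors are never compared, so spectral gaps and multiplicities play no role. At times bounded away from zero, the untruncated kernel has error $O(\sqrt\e)$, and truncation adds an exponentially small tail.

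We do not claim that these rates are optimal. The results of \cite{chengwu} for test functions suggest that an error of order $\e$, up to logarithms, should be attainable with smaller bandwidths. Manifolds with boundary are not covered, since \eqref{H3} fails near the boundary.

\appendix

\section{Proofs of the lemmas}\label{appA}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{appA1}

Partition $\M$ into the Voronoi cells of a maximal $\frac12\e^{3/2}$-separated set, breaking ties by a fixed ordering. Each cell $U$ has diameter at most $\e^{3/2}$ and contains an open ball of radius $\frac14\e^{3/2}$, so $\mu(U)\gtrsim\e^{3d/2}$. For large $C_0$, this gives $N\e^2\mu(U)\ge12\log N$. In particular, there are at most $N/2$ cells. By Chernoff's bound,
\[
\Pr\big(|\mu_N(U)-\mu(U)|>\e\mu(U)\big)\le2e^{-N\e^2\mu(U)/3}\le2N^{-4}.
\]
Set $w=\mu_N(U)/\mu(U)$ on $U$. Then $|w-1|\le\e$ everywhere, with probability at least $1-N^{-3}$.

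On this event every cell contains a sample. Since $\mu$ has no atoms, we can split $U$ into $N\mu_N(U)$ Borel pieces of equal measure, one for each sample in $U$. Let $\pi$ map each piece to its sample. Each piece has mass $1/N$ under $w\,d\mu$, which proves \eqref{transport}. \qed

\subsection{Proof of Lemma~\ref{lem:heat}}\label{appA2}

For $t\le1$, write $\gamma_t(x,y)=t^{-d/2}e^{-b\rho(x,y)^2/t}$, where $b=b(\M)>0$ will be decreased finitely many times. Up to a constant factor, halving $b$ absorbs any fixed power of $\rho/\sqrt t$. It also absorbs a displacement of $x$ and $y$ by at most $\sqrt t$. Thus \eqref{H1} and \eqref{H2} give $H_t\lesssim\gamma_t$ and $|\nabla_xH_t|\lesssim t^{-1/2}\gamma_t$. Integrating along a geodesic,
\begin{equation}\label{local}
|H_t(x,y)-H_t(z,y)|\lesssim\frac{\rho(x,z)}{\sqrt t}\,\gamma_t(x,y)\qquad\text{if }\rho(x,z)\le\sqrt t\le1.
\end{equation}
The semigroup identity gives $H_t\ge\min H_1>0$ for $t\ge1$, so the lower bound in \eqref{H1} holds for all $t>0$ with a larger constant. Hence, for the final value of $b$, there is $B\ge2$ with $\gamma_t\lesssim H_{Bt}$. For times at most $1$, it therefore suffices to prove the lemma with $\gamma_t$ as the majorant.

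(a) Since $\M$ is compact and embedded, $|x-y|\gtrsim\rho$, and so $g_\e\lesssim\gamma_\e$. A unit-speed minimizing geodesic $\sigma$ from $x$ to $y$ has bounded acceleration in $\mathbb R^n$, so
\[
0\le\rho^2-|x-y|^2=\frac12\int_0^\rho\!\!\int_0^\rho|\sigma'(u)-\sigma'(v)|^2\,du\,dv\lesssim\rho^4 .
\]
Replacing $|x-y|$ by $\rho$ in $g_\e$ thus changes it by $O(\rho^4/\e)\gamma_\e$. The resulting kernel differs from $H_\e$ by $O(\rho^2+\e)\gamma_\e$. This is \eqref{H3} if $\rho\le\frac12\mathrm{inj}(\M)$, and otherwise it holds because both kernels are $O(\gamma_\e)$. Therefore $|g_\e-H_\e|\lesssim\e\gamma_\e$.

By \eqref{local} in each variable, $|H_\e(x',y')-H_\e(x,y)|\lesssim\e\gamma_\e(x,y)$. Combining these bounds,
\[
|\omega g_\e(x',y')-H_\e(x,y)|\lesssim(\e+|\omega-1|)\,\gamma_\e(x,y).
\]
The factor $1+\rho/\sqrt\e$ is absorbed by decreasing $b$.

(b) Let $t\le1$. The claim follows from \eqref{local} if $\rho(x,z)\le\sqrt t$, and from $H_t\lesssim\gamma_t$ otherwise. Now let $t\ge1$. The term $j=0$ cancels in the expansion of $H_t(x,y)-H_t(z,y)$, so the Cauchy--Schwarz inequality and Parseval's identity give
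\[
|H_t(x,y)-H_t(z,y)|\le e^{\nu_1(t-1)}\|H_{1/2}(x,\cdot)-H_{1/2}(z,\cdot)\|_{L^2(\mu)}\|H_{1/2}(y,\cdot)\|_{L^2(\mu)}\lesssim e^{\nu_1t}\rho(x,z).
\]
Since $H_{Bt}\gtrsim1$ here, the claim holds with $a=-\nu_1/2$. \qed

\section{Bandwidths bounded away from zero}\label{appB}

This appendix is not needed for Theorem~\ref{thm}. It shows that \eqref{mainB} also holds for $\e>\e_0$, with the same probability, once $C_0$ and $C_2$ are enlarged in terms of $\M$.

In this range, \eqref{regime} forces $K\le K_0$, $\e\le\e_1$ and $t\ge t_0>0$, for constants depending only on $\M$. Hence $\|H_t\|_\infty\lesssim1$, while the right side of \eqref{mainB} is at least $C_2\e_0^{1/4}$. Also $k=(\phi\otimes\phi)g_\e$, where $\phi=1/(q\sqrt{\hat q})$ and $g_\e$ are bounded above and below by positive constants. So $|\psi_j|\lesssim1/\lambda_j$, and it suffices to show that $\lambda_{K_0-1}\gtrsim1$.

Fix $K_0$ distinct points of $\M$. Their Gram matrix for $g_\e$ is positive definite, uniformly in $\e\in[\e_0,\e_1]$. Choose disjoint balls $U_i$ around them, so small that the same holds for every symmetric matrix whose $(i,j)$ entry is an average of $g_\e$ over $U_i\times U_j$. A large $C_0$ forces $N$ to be large. Chernoff's bound then gives $\mu_N(U_i)\ge\mu(U_i)/2$ for all $i$, with probability at least $1-N^{-3}$. For $f=\sum_i\alpha_i\mathbf 1_{U_i}/(\phi\,\mu_N(U_i))$, we obtain
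\[
\iint k(x,y)f(x)f(y)\,d\mu_N(x)\,d\mu_N(y)\gtrsim|\alpha|^2\gtrsim\|f\|_{L^2(\mu_N)}^2 .
\]
These functions form a space of dimension $K_0$, so the min-max principle gives $\lambda_{K_0-1}\gtrsim1$.

\end{document}
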